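\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Optimal orders of dynamic mean-field and cavity methods on kinetic Ising trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine to what order in the interaction strength the stationary
magnetizations of a kinetic Ising model can be obtained from local equations
with $D$ real variables per site or link. The setting is parallel update at
weak coupling on trees of degree at most $b+1$, $b\ge2$, with variables that
depend continuously on the parameters and with worst-case error. As
$D\to\infty$, the best order of a cavity (non-backtracking) scheme is
$(1+o(1))(\ln D)^2/(2\ln b\,\ln\ln D)$. The best order of a mean-field scheme,
in which reaction terms are allowed, is asymptotically twice as large. Both are
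attained by explicit equations. The lower bounds on the error already hold for
trees that mix symmetric and one-way links, although with either kind alone one
number per message is exact.
\end{abstract}

\maketitle

\section{Introduction}

An equilibrium Ising model on a tree is solved by passing one number along each
link in each direction. The number sent from $i$ to $j$ is computed as if $j$
were absent. This rule defines the cavity method, or Belief Propagation (BP),
and it costs nothing in accuracy~\cite{YFW,MM}. Mean-field theories are
organized differently. Their variables sit on the sites and feel all the
neighbors, and influence that merely returns to its origin is corrected for by
a reaction term, as in the TAP equations~\cite{TAP}.

Out of equilibrium the cavity method is still exact on trees, but its messages
are distributions over whole spin histories~\cite{KM,NB} and have to be
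compressed. Aurell and Mahmoudi~\cite{AM} compared the simplest members of the
two families on stationary states of diluted kinetic Ising models. On one side
were the mean-field equations obtained by expanding in the
couplings~\cite{KS,RH}, an expansion that they continued to third order. On the
other was a projection of each cavity message on a single number. In their
simulations the projected cavity method was generally more accurate than first
and second order mean-field theory. The projection is exact on a tree whose
links are all symmetric, and also on one whose links are all
one-way~\cite{NB,AM3}. This raises two questions. How far can each family be
improved when both kinds of link are present? And does the cavity method stay
ahead when both are improved as far as possible?

We answer these questions for schemes with a large number $D$ of variables per
site or link. We consider parallel update and weak couplings on trees of degree
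at most $b+1$, with $b\ge2$ fixed, and we measure the error in the worst case.
The variables may have any meaning, provided they depend continuously on the
parameters. The best order of a cavity scheme is then asymptotic to
\begin{equation}
n_D=\frac{(\ln D)^2}{2\ln b\,\ln\ln D},
\label{eq:nD}
\end{equation}
and the best order of a mean-field scheme is asymptotic to $2n_D$. In
particular no scheme of fixed size is exact, however high the temperature.
Order $n$ can nevertheless be reached with $\exp O(\sqrt{n\ln n})$ variables,
far fewer than the $4^n$ entries of a message on histories of length $n$.
Finally, the cavity rule has a price out of equilibrium, even on a tree: to
match the order of the best mean-field scheme of size $D$, a cavity scheme
needs size $D^{\sqrt2+o(1)}$.

Several refinements of the one-number projection have been proposed. They
include variational approximations~\cite{Pel}, Markov closures with finite
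memory~\cite{DFA}, and matrix-product messages for transients~\cite{BDF,CB} and
for stationary states~\cite{CBB}. These are particular ans\"atze, assessed
mainly numerically. We know of no published lower bound that covers all
closures for this problem. For static reconstruction on trees, Jain
\textit{et al.}~\cite{JKLM} proved that messages from a finite alphabet are
weaker than BP; there one real number is still exact. Closest in technique is
work on quantum chains. Arad \textit{et al.}~\cite{AKLV} used the fact that a
term of low order must cross one of several consecutive cuts only a few times,
and we borrow this idea. It gives subpolynomial bond dimensions for Gibbs
states~\cite{KAA}. Mackay \textit{et al.}~\cite{MKVK} recently showed that the
logarithm of the rank needed for time-independent local dynamics, at fixed time
and error $\varepsilon$, is $\sqrt{\ln(1/\varepsilon)}$ up to logarithmic
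factors. Rank bounds do not constrain nonlinear encodings, and the factor of
two found here is visible only when both the logarithm and the leading constant
are determined. Our lower bounds use cut-and-paste arguments of the kind
developed for real-valued messages in~\cite{MR,Ab}, and the Borsuk--Ulam
theorem in the manner of~\cite{DHM}.

Section~\ref{sec:model} defines the model and the two classes of schemes, and
Section~\ref{sec:expansion} sets up the expansion in the couplings. In
Section~\ref{sec:schemes} we construct a cavity scheme and then double its order
with a reaction term. Section~\ref{sec:results} states the main theorem and
gives the networks which show that both constructions are optimal.
Section~\ref{sec:conclusion} discusses the scope of the result. Two
calculations are placed in the appendices.

\section{Parallel update and the two classes of local schemes}
\label{sec:model}

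Spins $\sigma_i=\pm1$ sit on a finite graph of degree at most $b+1$, without
self-couplings. The graph is a tree unless we say otherwise. At each time step
all spins are redrawn independently, spin $i$ with mean
\begin{equation}
f_i(\sigma)=\tanh\beta\Big(\theta_i+\sum_{j\in\partial i}J_{ji}\sigma_j\Big),
\label{eq:dynamics}
\end{equation}
where $\sigma$ is the previous configuration. The chain has a unique stationary
state, with magnetizations $m_i$. We use the parameters
\[
\tau_{ji}=\tanh\beta J_{ji},\qquad \mu_i=\tanh\beta\theta_i ,
\]
and say that $i$ \textit{reads} $j$ with strength $\tau_{ji}$. A link is
symmetric if $\tau_{ij}=\tau_{ji}$, and one-way if one of the two is zero. The
model is \textit{$\tau$-weak} if all $|\tau_{ji}|\le\tau$; the fields are
arbitrary. Let $p_i$ denote the field at $i$ together with the couplings on the
links at $i$. All constants below depend only on $b$.

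A \textit{cavity scheme of size $D$} has a message $x_{i\to j}\in\mathbb R^D$
for each orientation of each link. It predicts magnetizations $\hat m_i$ by
\begin{equation}
x_{i\to j}=F_{i\to j}\big(p_i,(x_{l\to i})_{l\in\partial i\setminus j}\big),
\qquad
\hat m_i=G_i\big(p_i,(x_{l\to i})_{l\in\partial i}\big),
\label{eq:cavity}
\end{equation}
with continuous $F_{i\to j}$. A \textit{mean-field scheme of size $D$} has a
variable $x_i\in\mathbb R^D$ at each site, with
\begin{equation}
x_i=F_i\big(p_i,x_i,(x_l)_{l\in\partial i}\big),\qquad
\hat m_i=G_i\big(p_i,x_i,(x_l)_{l\in\partial i}\big).
\label{eq:meanfield}
\end{equation}
We require that (\ref{eq:meanfield}) have a unique solution for every
$\tau$-weak model, and that this solution depend continuously on the
parameters. In both classes the functions $F$ and $G$ may depend on the site
and on the shape of the whole tree.

The projected cavity method of~\cite{AM} is a cavity scheme with $D=1$: its
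outgoing message is the stationary bias of a two-state Markov chain determined
by the incoming messages. For small $\tau$, naive mean field and dynamic TAP
are mean-field schemes with $D=1$. Note that our mean-field class is broad. It
contains every cavity scheme, at the cost of a factor $b+1$ in size, since a
site can store its outgoing messages. The issue is whether the extra freedom is
of any use.

The \textit{error} of a scheme is the supremum of $|\hat m_i-m_i|$ over all
sites of all $\tau$-weak trees. A scheme has \textit{order} $n$ if its error is
$O(\tau^{n+1})$ as $\tau\to0$. We label the cavity class by $\chi=1$ and the
mean-field class by $\chi=2$, and write $E_\chi(D,\tau)$ for the infimum of the
error over schemes of size $D$ in class $\chi$.

\section{The expansion in small interactions to all orders}
\label{sec:expansion}

We use the standard dual expansion of a spin system~\cite{Lig}. Write
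\[
f_i(\sigma)=\sum_{S\subseteq\partial i}a_i(S)\prod_{j\in S}\sigma_j .
\]
For any set $V$ of sites, stationarity gives
\begin{equation}
\Big\langle\prod_{i\in V}\sigma_i\Big\rangle
=\Big\langle\prod_{i\in V}f_i(\sigma)\Big\rangle .
\label{eq:dual}
\end{equation}
Iterating this identity and using $\sigma_j^2=1$ produces diagrams, in which
$t=0,1,\dots$ counts steps into the past. In a \textit{diagram rooted at $o$},
the only occupied point at time $0$ is $(o,0)$. Each occupied point $(i,t)$
chooses a set $S_{i,t}\subseteq\partial i$ and sends an \textit{arrow} to
$(j,t+1)$ for every $j\in S_{i,t}$. A point at a positive time is occupied if
it receives an odd number of arrows. The number $|\gamma|$ of arrows in a
diagram $\gamma$ is required to be finite. Its weight $w(\gamma)$ is the
product of the $a_i(S_{i,t})$ over the occupied points. Put
\[
m_o^{(n)}=\sum_{|\gamma|\le n}w(\gamma).
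\]

\begin{lemma}\label{lem:expansion}
There are constants $C_0$ and $0<\rho<1$ such that, on any graph of degree at
most $b+1$, every $\tau$-weak model with $\tau\le\rho$ satisfies
\begin{equation}
m_o=\sum_\gamma w(\gamma),\qquad |m_o-m_o^{(n)}|\le(C_0\tau)^{n+1}.
\label{eq:tail}
\end{equation}
The series also converges absolutely and uniformly for complex parameters with
$|\tau_{ji}|,|\mu_i|\le\rho$, to an analytic function bounded by $C_0$.
\end{lemma}

\begin{proof}
We have $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$. Hence there is
$\rho_0\in(0,1)$ such that $f_i$, and with it every $a_i(S)$, is analytic and
bounded by $1$ when $|\tau_{ji}|\le\rho_0$ and either the field is real or
$|\mu_i|\le\rho_0$. The coefficient $a_i(S)$ is odd in $\tau_{ji}$ for each
$j\in S$. Schwarz's lemma therefore gives
$|w(\gamma)|\le(\tau/\rho_0)^{|\gamma|}$ when all $|\tau_{ji}|\le\tau$.

A diagram with $l$ arrows has at most $l+1$ occupied points, and is determined
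by listing their choices in order of time. So there are at most
$2^{(b+1)(l+1)}$ such diagrams. With $\rho=2^{-b-2}\rho_0$ the series is
dominated by a geometric one, which gives the stated bounds. After $t$
iterations of (\ref{eq:dual}), the remainder is a sum over unfinished diagrams
with at least $t$ arrows, each multiplied by an average of modulus at most one.
By the same count it tends to zero.
\end{proof}

It remains to compute $m_o^{(n)}$ with few variables.

\section{Dynamic cavity and mean-field equations of high order}
\label{sec:schemes}

\subsection{BP on arrow patterns}

Fix $n\ge2$. In a diagram with at most $n$ arrows, all arrows start at times
$0,\dots,n-1$. Each link thus has $2n$ possible arrows. A subset of them is a
\textit{pattern}. A \textit{configuration} $\pi$ assigns a pattern $\pi_e$ to
every link $e$, and $|\pi|$ is its total number of arrows.

Given $\pi$, let $S_{i,t}$ be the set of neighbors to which $(i,t)$ sends
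arrows. Let $W_i$ be the product over $t=0,\dots,n$ of $a_i(S_{i,t})$ if
$(i,t)$ receives an odd number of arrows, and of $\delta_{S_{i,t},\emptyset}$
otherwise. Let $W_i^\bullet$ be the same product with the factor at $t=0$
replaced by $a_i(S_{i,0})$. Both depend only on the patterns of the links at
$i$. With auxiliary variables $\lambda_i$ that mark the root, set
\begin{equation}
U_i=W_i+\lambda_iW_i^\bullet,\qquad Z=\sum_{|\pi|\le n}\prod_iU_i .
\qquad\text{Then}\qquad
m_o^{(n)}=\frac{\partial Z}{\partial\lambda_o}\Big|_{\lambda=0}.
\label{eq:Z}
\end{equation}
Ordinary BP would evaluate $Z$ with messages indexed by all $4^n$ patterns. We
shall keep only patterns with few arrows, but keep them for many links.

\subsection{The compressed messages}

For an oriented link $e=(i\to j)$, call $i$ its tail, and let $T_e$ be the
branch that contains $i$ when the link is cut. Orientations here refer to
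messages, and not to the couplings. An oriented link $e'$ is \textit{behind $e$
at depth $\ell$} if there is a non-backtracking oriented path
$e'=e_\ell,\dots,e_1,e_0=e$. There are at most $b^\ell$ such links, and $e$ is
behind itself at depth $0$.

Fix an integer $R\ge2$ and put $\kappa=\frac12\log_bn$. A link behind $e$ at
depth $\ell$, carrying a pattern $P$, is \textit{light for $e$} if
\begin{equation}
\ell+\kappa|P|\le R,
\label{eq:light}
\end{equation}
and \textit{heavy for $e$} otherwise. In a given configuration, $e$ is
\textit{overloaded} if some path $e_R,\dots,e_0=e$ consists entirely of links
heavy for $e$. It is \textit{clean} if no link behind it is overloaded. These
properties depend only on the patterns on $e$ and inside $T_e$. By counting the
arrows on $e_1,\dots,e_R$ for an overloaded link behind $e$, we see that
\begin{equation}
e\text{ is not clean}\ \Longrightarrow\
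T_e\text{ contains more than }
\sum_{\ell=1}^R\frac{R-\ell}{\kappa}=\frac{R(R-1)}{2\kappa}\text{ arrows}.
\label{eq:cost}
\end{equation}

Let $z$ be a formal variable, and define
\begin{equation}
K_e(P)=\sum_{\pi}z^{|\pi|}\prod_{v\in T_e}U_v \pmod{z^{n+1}} .
\label{eq:kernel}
\end{equation}
The sum runs over the configurations $\pi$ inside $T_e$ which, together with
the pattern $P$ on $e$, make $e$ clean. The message $Y_e$ is a table with two
parts:
\begin{itemize}
\item the numbers $a_v(S)$ and $\lambda_v$, for the tail $v$ of every link
behind $e$ at depth at most $R$;
\item the coefficients of $K_{e'}(P)$, for every link $e'$ behind $e$ and every
pattern $P$ that makes $e'$ light for $e$.
\end{itemize}
The number of patterns with at most $x$ arrows is at most
\[
\sum_Pn^{(x-|P|)/2}=n^{x/2}(1+n^{-1/2})^{2n}\le b^{\kappa x}e^{2\sqrt n}.
\]
Each depth therefore contributes at most $b^Re^{2\sqrt n}$ pairs $(e',P)$, and
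the length of the table obeys
\begin{equation}
\ln|Y_e|\le R\ln b+2\sqrt n+O(\ln(nR)).
\label{eq:size}
\end{equation}

\begin{lemma}\label{lem:closure}
For every pattern $P$, light or heavy, the coefficients of $K_e(P)$ are
polynomials in the entries of $Y_e$. Moreover, there are polynomial maps
$F_{i\to j}$ such that
\begin{equation}
Y_{i\to j}=F_{i\to j}\big(a_i,\lambda_i,(Y_{l\to i})_{l\in\partial i\setminus j}\big).
\label{eq:update}
\end{equation}
\end{lemma}

\begin{proof}
Explore a configuration backwards from $e$, passing through links that are
heavy for $e$, and stopping on each path at the first light link. If $e$ is not
overloaded, all links passed have depth less than $R$. None of them is then
overloaded. Indeed, a link that is heavy for one of them is also heavy for $e$,
so its heavy path would extend to a heavy path for $e$. Consequently $e$ is
clean if and only if the exploration passes no link at depth $R$ and all the
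stopping links are clean.

Group the terms of (\ref{eq:kernel}) by the explored links, stopping links
included, and their patterns. Within a group, the sums over the disjoint
branches behind the stopping links $e'$ factorize into
$\prod_{e'}K_{e'}(\pi_{e'})$. These are entries of $Y_e$. What is left is a
power of $z$ and the factors $U_v$ at the tails of the links passed, which are
polynomials in the first part of $Y_e$. This proves the first claim.

Entries of $Y_{i\to j}$ at positive depth can be copied from the incoming
tables, because lowering $\ell$ preserves (\ref{eq:light}). At depth $0$ the
pattern $P$ is light, so $i\to j$ is not overloaded. It is therefore clean
exactly when all $l\to i$, $l\ne j$, are clean, and
\[
K_{i\to j}(P)=\sum_{(P_l)}U_i\prod_{l\in\partial i\setminus j}
z^{|P_l|}K_{l\to i}(P_l)\pmod{z^{n+1}} .
\]
By the first claim the right side is a polynomial in the arguments of
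(\ref{eq:update}).
\end{proof}

Let $[\,\cdot\,]_n$ denote the sum of the coefficients of $z^0,\dots,z^n$, and
set
\begin{equation}
Z_i=\Big[\sum_{(P_l)}U_i\prod_{l\in\partial i}z^{|P_l|}K_{l\to i}(P_l)\Big]_n,
\qquad
Z_{ij}=\Big[\sum_Pz^{|P|}K_{i\to j}(P)K_{j\to i}(P)\Big]_n .
\label{eq:local}
\end{equation}
Thus $Z_i$ is the part of $Z$ in which all links into $i$ are clean, and
$Z_{ij}$ is the part in which both orientations of $ij$ are clean.

Suppose that $R(R-1)\ge2\kappa n$. By (\ref{eq:cost}) every link is clean
whenever $|\pi|\le n$, so $Z=Z_o$. The tables entering $o$ do not involve
$\lambda_o$. Hence (\ref{eq:update}) at $\lambda=0$, with the output
$\hat m_o=\partial Z_o/\partial\lambda_o$, is a cavity scheme that returns
$m_o^{(n)}$.

\subsection{The reaction term}

The same tables contain enough information for twice the order, although this
information is no longer all available at the root.

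\begin{lemma}\label{lem:bethe}
If $R(R-1)\ge\kappa n$, then $Z=\sum_iZ_i-\sum_{\langle ij\rangle}Z_{ij}$.
\end{lemma}

\begin{proof}
Take a configuration with at most $n$ arrows on a tree with $N$ sites. Let $N'$
be the number of oriented links that are not clean. By (\ref{eq:cost}) each of
them has more than $n/2$ arrows in its branch, so no two of them have disjoint
branches. In particular they point into distinct sites and lie on distinct
links. The configuration is therefore counted $N-N'$ times in the first sum and
$N-1-N'$ times in the second.
\end{proof}

The counting numbers are those of the Bethe free energy~\cite{YFW}, and the
gain resembles the doubling of order familiar from variational perturbation
theory. We now differentiate the identity locally, by reverse-mode
differentiation~\cite{GW}.

Put $\Psi_{j\to i}=Z_i-Z_{ij}$. By Lemma~\ref{lem:closure} this is a polynomial
in $a_i$, $\lambda_i$, the tables entering $i$, and $Y_{i\to j}$.
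Lemma~\ref{lem:bethe} says that $Z=Z_o+\sum\Psi_{j\to i}$, where the sum is
over the links oriented away from $o$. For such a link, $Y_{j\to i}$ is the
only argument of $\Psi_{j\to i}$ that depends on $\lambda_o$. Define row
vectors by
\begin{equation}
X_{j\to i}=\frac{\partial\Psi_{j\to i}}{\partial Y_{j\to i}}
+\sum_{l\in\partial i\setminus j}X_{i\to l}\,
\frac{\partial F_{i\to l}}{\partial Y_{j\to i}} .
\label{eq:reaction}
\end{equation}
By induction from the leaves, $X_{j\to i}$ is the total derivative with respect
to $Y_{j\to i}$ of the sum of $\Psi$ over $j\to i$ and all links beyond it.
Hence
\begin{equation}
m_o^{(n)}=\frac{\partial Z_o}{\partial\lambda_o}
+\sum_{i\in\partial o}X_{o\to i}\,\frac{\partial F_{o\to i}}{\partial\lambda_o},
\label{eq:output}
\end{equation}
with everything evaluated at $\lambda=0$. The sum is a reaction term. The
vector $X_{o\to i}$ is computed at $i$ and returned to $o$, and it uses the
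table that $o$ has sent to $i$. This is what the cavity rule forbids.

Equations (\ref{eq:update}) and (\ref{eq:reaction}) do not refer to the root.
Let site $i$ store $Y_{i\to j}$ and $X_{j\to i}$ for all $j\in\partial i$. The
equations then have the form (\ref{eq:meanfield}). On a tree they are
triangular, so their solution is unique and is a polynomial in the $a_v(S)$. We
have obtained a mean-field scheme of size at most $2(b+1)\max_e|Y_e|$ that
returns $m_o^{(n)}$ at every site.

Both schemes can also be run on locally tree-like graphs of degree at most
$b+1$. Start from the tables of the model with all $a_v(S)=0$. At $\lambda=0$,
$K_e(P)$ involves $a_v$ only within distance $n$ of the tail of $e$, so on a
tree $n+R+1$ sweeps of (\ref{eq:update}) give the exact tables. If $i$ is
farther than $n$ from $o$, diagrams rooted at $o$ contribute equally to $Z_i$
and to $Z_{ij}$, where $j$ is the neighbor towards $o$. So $n$ sweeps of
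(\ref{eq:reaction}), started from $X=0$, suffice in (\ref{eq:output}). The
output at $o$ then uses only a ball of radius $O(n+R)$. On any graph in which
that ball is a tree it equals $m_o^{(n)}$, and (\ref{eq:tail}) applies.

\section{Results}
\label{sec:results}

\begin{theorem}
Fix $b\ge2$, and let $n_D$ be given by (\ref{eq:nD}). There are constants $C$
and $\tau_0>0$ such that, for $0<\tau\le\tau_0$, all sufficiently large $D$,
and $\chi=1$ (cavity) or $\chi=2$ (mean field),
\begin{equation}
(\tau/C)^{(1+o(1))\chi n_D}\ \le\ E_\chi(D,\tau)\ \le\ (C\tau)^{(1-o(1))\chi n_D}.
\label{eq:main}
\end{equation}
The terms $o(1)$ tend to zero as $D\to\infty$, uniformly in $\tau$, and the
schemes giving the upper bounds do not depend on $\tau$.

The lower bounds hold already for models with nonnegative couplings and
$|\mu_i|\le\tau$ in which every link is symmetric or one-way. They also hold,
without any continuity assumption, if each variable in (\ref{eq:cavity}) or
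(\ref{eq:meanfield}) is a string of $D$ bits.
\end{theorem}

Letting $\tau\to0$ shows that the best order in class $\chi$ is
$(1+o(1))\chi n_D$. Equivalently, the least size that reaches order $n$ is
\begin{equation}
D=\exp\Big[(1+o(1))\sqrt{\chi^{-1}\,n\ln n\,\ln b}\,\Big].
\label{eq:Dn}
\end{equation}
The two classes also separate at fixed temperature: if $\tau\le\tau_0$ and
$\tau<C^{-3}$, then $E_2(D,\tau)/E_1(D,\tau)\to0$.

The upper bounds follow from Section~\ref{sec:schemes}. Take
$R=\lceil\sqrt{2\kappa n/\chi}\,\rceil+1$, so that $R(R-1)\ge2\kappa n/\chi$.
By (\ref{eq:size}) the size of the scheme is at most the right side of
(\ref{eq:Dn}). Size $D$ therefore permits $n=(1-o(1))\chi n_D$, and
(\ref{eq:tail}) bounds the error. The rest of this section proves the lower
bounds.

\subsection{Networks that need large messages}

The network consists of a sender and a receiver joined by one link. It is
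designed so that $k+1$ arrows cross this link, and the $k$ time intervals
between them form the address of a field inside the sender. Let $k$ be large,
$q=\lfloor\log_bk\rfloor$ and $M=b^q$. Strengths and fields that are not
specified are zero.

\textit{Units.} A unit of type $g\in\{1,\dots,M\}$ has a head $s$, a relay $r$,
and a line $d_1,\dots,d_{M+1}$ attached to $d_0=s$. With $\Rightarrow$ for
``reads through a one-way link'' and $\leftrightarrow$ for a symmetric link,
its nonzero strengths are
\begin{equation}
s\overset{\tau}{\Longrightarrow}r\overset{\tau}{\Longrightarrow}\text{input},
\qquad
s\overset{y}{\longleftrightarrow}d_1\overset{y}{\longleftrightarrow}\cdots
\overset{y}{\longleftrightarrow}d_g
\overset{\zeta y^{M+1-g}}{\Longrightarrow}d_{g+1}.
\label{eq:unit}
\end{equation}
Its fields are $\mu_r=\xi y$ and $\mu_s=-\xi\tau y$. Here $y$ is a parameter,
and $\xi,\zeta\in\{0,1\}$ are switches. The input is a site outside the unit,
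and one other outside site reads the head. The purpose of a unit is to create,
or remove, a copy of an arrow delayed by $2g$ steps. All links outside the
lines are one-way, and have strength $\tau$ unless stated otherwise.

\textit{Sender.} The tree $\mathcal A_0$ is a single site, called a source. To
build $\mathcal A_j$, take a complete $b$-ary tree of depth $q$ in which every
non-leaf site reads its children. Let its $M$ leaves be the heads of units of
types $1,\dots,M$, which we call units of level $j$. The input of each unit is
the top of its own copy of $\mathcal A_{j-1}$. The sender is $\mathcal A_k$.
Its sources are labeled by the words $\mathbf g=(g_1,\dots,g_k)$, where $g_j$
is the type of the level-$j$ unit on the way to the source.

\textit{Receiver for $\chi=2$.} The tree $\mathcal B_0$ is a single site,
called a target. To build $\mathcal B_j$, take a complete $b$-ary tree of depth
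$q$ in which every site except the top reads its parent. Let its leaves be the
relays of level-$j$ units of types $1,\dots,M$. The head of each unit is read
by the top of its own copy of $\mathcal B_{j-1}$. The receiver is
$\mathcal B_k$. It has one target for each word $\mathbf g$.

\textit{Receiver for $\chi=1$.} Here there is a separate receiver for each
$\mathbf g$, a chain of $k$ units in which the unit of level $j$ has type
$g_j$. A target reads the first head, each relay reads the next head, and the
last relay reads a top site. The underlying tree is the same for all
$\mathbf g$; only the couplings differ.

In both cases the top of the receiver reads the top of the sender with strength
$c$. We call this link the \textit{cut}. All degrees are at most $b+1$. Units
on the same level and the same side of the cut share their switches, so there
are $4k$ switches in all.

Among the words with even entries, let $\mathcal G$ be a largest set on which
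$g_1+\dots+g_k$ is constant. Its size $L$ satisfies
$\lfloor M/2\rfloor^k/(kM)\le L\le k^k$, so
\begin{equation}
\ln L=k\ln k-O(k).
\label{eq:L}
\end{equation}
A vector $u\in[-1,1]^{\mathcal G}$ is stored in the sender as follows. For
$\mathbf g\in\mathcal G$ and $\mathbf e\in\{0,1\}^k$, the source
$\mathbf g-\mathbf e$ has field parameter
$\mu=\delta(-1)^{|\mathbf e|}u_{\mathbf g}$, where $\delta$ is a third
parameter. These sources are all distinct.

For $y,c,\delta\in[0,\tau]$ the model is $\tau$-weak and belongs to the
restricted class named in the theorem. Let $m_{\mathbf g}(u)$ be the
magnetization of the target $\mathbf g$. By Lemma~\ref{lem:expansion} it is
analytic in $(y,c,\delta)$, and bounded by $C_0$, on the polydisc of radius
$\rho$. The next lemma says that $u$ can be recovered from the targets. It is
proved in Appendix~\ref{app:response}.

\begin{lemma}\label{lem:response}
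Let $\tau$ be sufficiently small and $\mathbf g\in\mathcal G$. The coefficient
of $y^{2k(2M+3)}c^{k+1}\delta$ in
\begin{equation}
\sum_{\xi,\zeta\in\{0,1\}^{2k}}(-1)^{|\xi|+|\zeta|}\,m_{\mathbf g}(u)
\label{eq:alternating}
\end{equation}
equals $\Lambda(\Gamma u)_{\mathbf g}$. Here $\Gamma$ is a symmetric
$L\times L$ matrix with all eigenvalues at least $1$, and $\Lambda$ does not
depend on $\mathbf g$ or $u$. Moreover $|\Lambda|\ge(\tau/2)^{n'}$ for an
integer $n'=\chi qk^2/2+O(k^2)$ that does not depend on $\tau$.
\end{lemma}

\subsection{Error of an arbitrary scheme}

A scheme need not be differentiable, so we replace the Taylor coefficient by
finitely many real evaluations. The following interpolation estimate is proved
in Appendix~\ref{app:interpolation}.

\begin{lemma}\label{lem:interpolation}
Let $\Phi$ be analytic and bounded by $B$ on the polydisc of radius $\rho$ in
$\mathbb C^3$. Let $0<\tau\le\rho/2$, and suppose that $|\Phi|\le\eta$ on the
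grid $\{0,\tau/d,2\tau/d,\dots,\tau\}^3$. Then every Taylor coefficient of
$\Phi$ of total degree $\nu\le d$ has modulus at most
\[
(4e)^{3d}\,\tau^{-\nu}\big(\eta+B(\tau/\rho)^d\big).
\]
\end{lemma}

The monomial in Lemma~\ref{lem:response} has degree $\nu=O(k^2)$. Put
$n=n'+\nu$ and $d=2n$. A \textit{setting} is a choice of the switches and of a
grid point $(y,c,\delta)$. There are $Q=16^k(d+1)^3$ settings. Given a large
$D$, take the least $k\ge b$ for which $L>2DQ$. By (\ref{eq:L}) we have
$k\ln k=(1+o(1))\ln D$, and therefore
\begin{equation}
n=(1+o(1))\frac{\chi k^2\ln k}{2\ln b}=(1+o(1))\chi n_D .
\label{eq:n}
\end{equation}

Consider a scheme of size $D$ and error $E$. For each $u$ and each setting,
record the variables at the cut. For $\chi=1$ this is the message from the
sender to the receiver, which does not depend on the choice of receiver. For
$\chi=2$ it is the pair of variables at the two ends of the cut. The record is
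a continuous map from the unit sphere of $\mathbb R^L$ to a space of dimension
at most $2DQ\le L-1$. By the Borsuk--Ulam theorem such a map takes equal values
at some pair of antipodal points $u$ and $u'=-u$. If the variables are strings
of $D$ bits, the pigeonhole principle gives distinct
$u,u'\in\{\pm1\}^{\mathcal G}$ with equal records. In either case
$\|u-u'\|_2\ge2$.

In every setting and at every target, the scheme makes the same prediction for
$u$ as for $u'$. For $\chi=1$ this is clear from (\ref{eq:cavity}). For
$\chi=2$, join the sender's part of the solution for $u$ to the receiver's part
of the solution for $u'$. Since the two solutions agree at both ends of the
cut, the result solves (\ref{eq:meanfield}) for $u$. By uniqueness the two
solutions agree on the whole receiver. It follows that
$|m_{\mathbf g}(u)-m_{\mathbf g}(u')|\le2E$ in every setting and for every
$\mathbf g$.

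Since $\|\Gamma(u-u')\|_2\ge2$, there is a $\mathbf g\in\mathcal G$ with
$|(\Gamma(u-u'))_{\mathbf g}|\ge2/\sqrt L$. For this $\mathbf g$, let $\Phi$ be
the difference between the sums (\ref{eq:alternating}) for $u$ and $u'$.
Lemma~\ref{lem:interpolation} applies with $\eta=2\cdot16^kE$ and
$B=2\cdot16^kC_0$. Together with Lemma~\ref{lem:response} it gives
\[
\frac{(\tau/2)^{n'}}{\sqrt L}\le
16^k(4e)^{6n}\,\tau^{-\nu}\big(E+C_0(\tau/\rho)^{2n}\big).
\]
For large $k$ we have $16^k\sqrt L\le2^n$. With $C_1=4(4e)^6$ we obtain
\[
E+C_0(\tau/\rho)^{2n}\ge(\tau/C_1)^n .
\]
If $\tau\le\rho^2/(2C_1)$, the second term on the left is at most
$C_02^{-n}(\tau/C_1)^n$. Hence $E\ge\frac12(\tau/C_1)^n$ for large $D$. In view
of (\ref{eq:n}), this proves the theorem.

\section{Conclusion}
\label{sec:conclusion}

For weakly coupled kinetic Ising trees of bounded degree under parallel update,
we have found the best worst-case order of both families of schemes compared
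in~\cite{AM}, asymptotically in their size. The factor of two has a simple
origin. A cavity message is prepared without knowing who will use it, so it has
to serve every chain of units that might be attached beyond the cut, and a
chain costs few powers of the coupling. In a mean-field scheme the receiver can
tell the sender what it needs. To defeat such a scheme we had to attach all the
chains at once, and the tree that holds them costs as many powers as the
sender.

The cavity lower bound applies to stationary Markov closures and matrix-product
closures whenever their updates have the form (\ref{eq:cavity}), with
continuous functions or with messages of finitely many bits. The result does
not conflict with the simulations of~\cite{AM}, which concern $D=1$ and typical
random instances. It counts variables and not arithmetic operations, and we make
no claim that the schemes of Section~\ref{sec:schemes} are practical. We leave
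open the best order for small $D$, the corresponding question for the average
error on random graphs, and the behavior at strong coupling.

\appendix

\section{The calculation of the target magnetizations}
\label{app:response}

We prove Lemma~\ref{lem:response}. By Lemma~\ref{lem:expansion} the coefficient
may be computed diagram by diagram. Expand each weight in $y$, $c$, $\delta$
and the switches, keeping $\tau$ fixed. The sum (\ref{eq:alternating}) retains
exactly the monomials that contain every switch, and sets the switches to one.

\textit{Local weights.} A site with field parameter $\mu$ that reads two spins
with strengths $x_1,x_2$ has
\begin{equation}
f=\alpha_1\sigma_1+\alpha_2\sigma_2
+\mu\,(1-\alpha_1^2-\alpha_2^2-2\alpha_1\alpha_2\sigma_1\sigma_2)+O(\mu^2),
\qquad
\alpha_1=\frac{x_1(1-x_2^2)}{1-x_1^2x_2^2},
\label{eq:two}
\end{equation}
and $\alpha_2$ is obtained by exchanging the indices. To lowest order in $y$,
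the weights at a head and a relay are thus
\begin{equation}
\begin{aligned}
a_s(\{r\})&=\tau, & a_s(\{d_1\})&=(1-\tau^2)y, &
a_s(\{r,d_1\})&=2\xi\tau^2(1-\tau^2)y^2,\\
a_r(\{\text{input}\})&=\tau, & a_r(\emptyset)&=\xi(1-\tau^2)y, &
a_s(\emptyset)&=-\xi\tau(1-\tau^2)y .
\end{aligned}
\label{eq:weights}
\end{equation}
We call the choice $\{r,d_1\}$ a \textit{split}.

At a site with zero field, $a(S)=0$ for even $|S|$. So an occupied point on
$d_1,\dots,d_g$ sends exactly one arrow. The site $d_{g+1}$ has $f=0$ and is
read only by $d_g$, so a diagram with an arrow into it has weight zero. The
switch $\zeta$ therefore enters only through
\begin{equation}
a_{d_g}(\{d_{g-1}\})=y\,\big(1-\zeta^2y^{2(M+1-g)}+\cdots\big),
\label{eq:end}
\end{equation}
where the omitted terms are of higher order in $y$.

\textit{Powers of $y$.} At each point on $d_1,\dots,d_g$, the number of arrows
received plus the number sent is even. Summing over all times and over the
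sites $d_l,\dots,d_g$ shows that the link $d_{l-1}d_l$ carries an even number
of arrows. A monomial containing $\zeta$ requires that the end $d_g$ of some
line on that level be reached. This takes at least $2g$ arrows, each with a
factor $y$. By (\ref{eq:end}) the total cost is at least $y^{2M+2}$, whatever
the type $g$. The switch $\xi$ brings a further factor $y$ through a field. So
each of the $2k$ levels costs at least $y^{2M+3}$, and in our coefficient
equality must hold on every level.

Thus on each level exactly one unit, the \textit{active} one, has arrows in its
line. It has exactly two arrows on each of its $g$ symmetric links. Exactly one
field factor occurs on the level. Apart from the $\zeta^2$ term of
(\ref{eq:end}), all weights are taken at lowest order in $y$.

\textit{A cancellation.} By (\ref{eq:two}) the field factor comes from
$a_s(\emptyset)$, from $a_r(\emptyset)$, or from a split. Pair a diagram in
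which an occupied point $(s,t)$ sends nothing with the diagram in which it
sends one arrow to $(r,t+1)$, and that point sends nothing. All other choices
are left unchanged. Only $s$ reads $r$, and a split would use a second field
factor, so this is a bijection between the first two cases. By
(\ref{eq:weights}) the paired terms have opposite weights. We apply the pairing
on the first level where either case occurs. In the terms that remain, the
field factor on every level is a split, and it lies in the active unit.

\textit{Action of a unit.} Call the sites other than $d_1,\dots,d_{M+1}$, and
the links between them, the trunk. At a trunk site we measure time after
subtracting its distance from the target, so that all times are even. Let $A$
be the set of times at which a head receives arrows from outside its unit. An
inactive unit passes $A$ on unchanged. In an active unit, one of the two arrows
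on $sd_1$ belongs to the split, which takes place at some $t\in A$. Within the
line, arrows form walks that do not branch, and that end only by returning to
$s$ or by meeting each other. There are two cases.

(i) The other arrow on $sd_1$ points to $s$. Then a single walk uses every link
twice, so it goes straight to $d_g$ and back. It changes the occupation of
$(s,t+2g)$, and the unit passes on $A\,\triangle\,\{t+2g\}$.

(ii) The other arrow also leaves $s$, at a time $t'\in A$ at which nothing is
sent to $r$. The two walks must meet at some $d_l$, $l\ge1$. Their descents to
$d_l$ use up the first $l$ links. The remaining arrows form one round trip from
$d_l$ to $d_g$, which must be made by the earlier walk. Hence
$|t-t'|=2(g-l)$. Each ordered pair $t,t'\in A$ with $0<|t-t'|<2g$ gives exactly
one such term, and the unit passes on $A\setminus\{t'\}$.

By (\ref{eq:weights}) and (\ref{eq:end}), case (i) has weight
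$-2\tau(1-\tau^2)y^{2M+3}$, times $\tau$ for each trunk arrow sent by $s$ or
$r$. Case (ii) has an extra factor $1-\tau^2$. Apart from the common factors,
an active unit therefore acts on formal sums of sets by the linear operator
\begin{equation}
H_g[A]=\sum_{t\in A}\big[A\,\triangle\,\{t+2g\}\big]
+(1-\tau^2)\sum_{\substack{t,t'\in A\\0<|t-t'|<2g}}\big[A\setminus\{t'\}\big].
\label{eq:H}
\end{equation}
Write $H_g=H_g^++H_g^-$, where $H_g^\pm$ changes the size of a set by $\pm1$.
No term of (\ref{eq:H}) is the empty set.

\textit{Passage through the network.} In the receiver, arrows can reach only
the path from the target to the cut and the lines attached to it. All $k$ units
on this path are therefore active. The factor $c^{k+1}$ requires $k+1$ arrows
on the cut, so each of these units acts by $H^+$. The sender receives
\begin{equation}
\psi_{\mathbf g}=H^+_{g_k}\cdots H^+_{g_1}[\{0\}].
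\label{eq:psi}
\end{equation}

In the sender, each branching site and each source has a single reader, so
arrows do not cancel there. An occupied branching site sends at least one
arrow, and a unit never empties a nonempty set. Hence every subtree that is
entered along the trunk delivers an arrow to one of its sources. Each such
arrow gives a factor $\delta$. At first order in $\delta$, all trunk arrows
thus follow the path to a single source, and exactly one arrives. The $k$ units
on this path are active and reduce $k+1$ arrows to one, so each acts by $H^-$.

The number of arrows on each trunk link of the two paths is now fixed, and does
not depend on the words. In $\mathcal A_k$ and $\mathcal B_k$, level $j$
accounts for $q+O(1)$ trunk links with $j+O(1)$ arrows each. In a chain it
accounts for $O(1)$ such links. The number of trunk arrows outside the cut is
therefore $\chi qk^2/2+O(k^2)$. Each has weight $\tau$, except that arrows sent
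by branching sites of the sender have a common weight $\tau+O(\tau^3)$. Let
$\Lambda$ be the product of these weights and of $2k$ factors
$-2\tau(1-\tau^2)$, and let $n'$ be the number of factors. For small $\tau$
each factor has modulus at least $\tau/2$, so $\Lambda$ and $n'$ are as stated.

Summing over the sources with their signs $(-1)^{|\mathbf e|}$, we find that
the required coefficient is
\begin{equation}
\Lambda\sum_{\mathbf g'\in\mathcal G}u_{\mathbf g'}\sum_t
\Big\langle[\{t\}],\,
(H^-_{g'_1}-H^-_{g'_1-1})\cdots(H^-_{g'_k}-H^-_{g'_k-1})\,\psi_{\mathbf g}
\Big\rangle ,
\label{eq:coefficient}
\end{equation}
where the sets $[A]$ are taken to be orthonormal.

\textit{The Gram matrix.} The entries of $\mathbf g$ are even, so all sets in
$\psi_{\mathbf g}$, and their subsets, lie in $4\mathbb Z$. If $g'$ is even,
such a set has no pair at distance $2g'-2$. By (\ref{eq:H}), on these sets
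\[
(H^-_{g'}-H^-_{g'-1})[A]=\sum_{t:\ t,\,t+2g'\in A}\big[A\setminus\{t+2g'\}\big]
=(H^+_{g'})^{\mathsf T}[A].
\]
This operator preserves the least element of a set, so only $t=0$ contributes
to (\ref{eq:coefficient}). The coefficient is therefore
$\Lambda(\Gamma u)_{\mathbf g}$, with
$\Gamma_{\mathbf g\mathbf g'}=\langle\psi_{\mathbf g},\psi_{\mathbf g'}\rangle$.

Let $\Sigma$ be the common value of $g_1+\dots+g_k$ on $\mathcal G$. Every set
in $\psi_{\mathbf g}$ has largest element at most $2\Sigma$. Equality holds
only if each factor in (\ref{eq:psi}) copies the current largest element. This
produces the set
\[
A_{\mathbf g}=\{0,\ 2g_1,\ 2g_1+2g_2,\ \dots,\ 2\Sigma\}
\]
with coefficient one. Since $A_{\mathbf g}$ determines $\mathbf g$, it occurs
in no other $\psi_{\mathbf g'}$ with $\mathbf g'\in\mathcal G$. Consequently
$u^{\mathsf T}\Gamma u=\|\sum_{\mathbf g}u_{\mathbf g}\psi_{\mathbf g}\|^2
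\ge\sum_{\mathbf g}u_{\mathbf g}^2$ for every real $u$, which completes the
proof.

\section{The interpolation estimate}
\label{app:interpolation}

We prove Lemma~\ref{lem:interpolation}. By Cauchy's estimate on complex lines
through the origin, the homogeneous part of $\Phi$ of degree $j$ is at most
$B(\tau/\rho)^j$ in modulus on the grid. Since $\tau\le\rho/2$, the Taylor
polynomial of total degree $d$ is at most $\eta+B(\tau/\rho)^d$ there.

Rescale the three variables by $\tau$. For the nodes $0,1/d,\dots,1$, the
absolute values of the coefficients of the $l$-th Lagrange polynomial sum to at
most $2^dd^d/(l!\,(d-l)!)$. The sum of these bounds over $l$ is
$4^dd^d/d!\le(4e)^d$. Interpolation in all three variables reproduces the
Taylor polynomial exactly, so each of its rescaled coefficients is at most
$(4e)^{3d}$ times its maximum on the grid. Undoing the rescaling gives the
factor $\tau^{-\nu}$.

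\begin{thebibliography}{99}
\bibitem{YFW} J.~S. Yedidia, W.~T. Freeman and Y. Weiss, in \textit{Exploring
Artificial Intelligence in the New Millennium} (Morgan Kaufmann, 2003).
\bibitem{MM} M. M\'ezard and A. Montanari, \textit{Information, Physics, and
Computation} (Oxford University Press, 2009).
\bibitem{TAP} D.~J. Thouless, P.~W. Anderson and R.~G. Palmer, Phil. Mag.
\textbf{35}, 593 (1977).
\bibitem{KM} Y. Kanoria and A. Montanari, Ann. Appl. Probab. \textbf{21}, 1694
(2011).
\bibitem{NB} I. Neri and D. Boll\'e, J. Stat. Mech. P08009 (2009).
\bibitem{AM} E. Aurell and H. Mahmoudi, \textit{Dynamic mean-field and cavity
methods for diluted Ising systems}, Phys. Rev. E \textbf{85}, 031119 (2012);
arXiv:1109.3399.
\bibitem{KS} H.~J. Kappen and J.~J. Spanjers, Phys. Rev. E \textbf{61}, 5658
(2000).
\bibitem{RH} Y. Roudi and J. Hertz, J. Stat. Mech. P03031 (2011).
\bibitem{AM3} E. Aurell and H. Mahmoudi, \textit{Three lemmas on the dynamic
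cavity method}, Commun. Theor. Phys. \textbf{56}, 157 (2011).
\bibitem{Pel} A. Pelizzola, Eur. Phys. J. B \textbf{86}, 120 (2013).
\bibitem{DFA} G. Del Ferraro and E. Aurell, \textit{Dynamic message-passing
approach for kinetic spin models with reversible dynamics}, arXiv:1409.4684.
\bibitem{BDF} T. Barthel, C. De Bacco and S. Franz, \textit{A matrix product
algorithm for stochastic dynamics on networks, applied to non-equilibrium
Glauber dynamics}, arXiv:1508.03295.
\bibitem{CB} S. Crotti and A. Braunstein, \textit{Matrix Product Belief
Propagation for reweighted stochastic dynamics over graphs}, arXiv:2303.17403.
\bibitem{CBB} S. Crotti, T. Barthel and A. Braunstein, \textit{Nonequilibrium
steady-state dynamics of Markov processes on graphs}, arXiv:2411.19100.
\bibitem{JKLM} V. Jain, F. Koehler, J. Liu and E. Mossel,
\textit{Accuracy-memory tradeoffs and phase transitions in belief propagation},
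arXiv:1905.10031.
\bibitem{AKLV} I. Arad, A. Kitaev, Z. Landau and U. Vazirani, \textit{An area
law and sub-exponential algorithm for 1D systems}, arXiv:1301.1162.
\bibitem{KAA} T. Kuwahara, \'A.~M. Alhambra and A. Anshu, Phys. Rev. X
\textbf{11}, 011047 (2021); arXiv:2007.11174.
\bibitem{MKVK} H. Mackay, D. Kim, T. Van Vu and T. Kuwahara, \textit{Optimal
low-rank compression of quantum dynamics}, arXiv:2609.27497.
\bibitem{MR} K. Mount and S. Reiter, J. Econ. Theory \textbf{8}, 161 (1974).
\bibitem{Ab} H. Abelson, J. ACM \textbf{27}, 384 (1980).
\bibitem{DHM} R.~A. DeVore, R. Howard and C. Micchelli, Manuscripta Math.
\textbf{63}, 469 (1989).
\bibitem{Lig} T.~M. Liggett, \textit{Interacting Particle Systems} (Springer,
1985), Chapter III.
\bibitem{GW} A. Griewank and A. Walther, \textit{Evaluating Derivatives}, 2nd
ed. (SIAM, 2008).
\end{thebibliography}

\end{document}
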